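# Nonlinear numerical integration on function classes with a structural condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study numerical integration on the classes $\mathbf W^{a,b}_{A_\beta}$ of Solodov and Temlyakov, which are defined by bounds on the $\ell_\beta$ quasi-norms of Fourier coefficients in dyadic hyperbolic layers. For $\beta<1$ these classes are not convex, and nonlinear methods gain a power of the number of nodes over all cubature formulas. The known bounds come from sampling recovery and contain the factor $(\log m)^{(d-1)a}$. We show that for integer $a$ this factor can be replaced by a power of the logarithm independent of $a$ and $d$. Our method uses tight clusters of nodes, and we prove that in high dimension well-spread nodes cannot do as well. For such nodes, with derivatives of order up to $\ell$ in each variable available, the right factor is $(\log m)^{(d-1)(a-\ell)(2-2\beta)/(2-\beta)}$ when $0<a-\ell\le 1/\beta-1/2$, up to a power independent of $d$.

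*Keywords and phrases:* Numerical integration, nonlinear cubature, sampling recovery, hyperbolic cross.

*MSC classification:* Primary 65D30; Secondary 41A55, 41A63, 42A10.

## 1 Introduction

This paper continues the study of classes with a structural condition begun in [21] and [18]. The survey [6] describes what is known about sampling recovery on them. Our goal is to understand how well the integral of a function from such a class can be found from its samples. We first recall the relevant result on recovery and then state the main results. Further definitions are collected in Section 3.

The letters $C$, $c$ denote positive constants, which may depend on fixed parameters such as $a,b,\beta,d$, but not on $m$, the nodes or the function. We write $A\ll B$ for $A\le CB$, and $A\asymp B$ for $A\ll B\ll A$. Logarithms are to base 2, and $m$ is large. The integer and fractional parts of $a$ are $[a]$ and $\{a\}$.

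Let $I(f)$ be the integral of $f$ over $\mathbb T^d=[0,2\pi)^d$ with respect to the normalized Lebesgue measure. For $\mathbf F\subset\mathcal C(\mathbb T^d)$ define
$$
\kappa_m^o(\mathbf F):=\inf_{\xi^1,\dots,\xi^m}\ \inf_{\mathcal M}\ \sup_{f\in\mathbf F}|I(f)-\mathcal M(f(\xi^1),\dots,f(\xi^m))|,
$$
where $\mathcal M:\mathbb C^m\to\mathbb C$ is arbitrary. Allowing only linear $\mathcal M$, that is, cubature formulas, gives $\kappa_m(\mathbf F)$.

For $\mathbf s\in\mathbb N_0^d$ let $\rho(\mathbf s):=\{\mathbf k\in\mathbb Z^d:[2^{s_i-1}]\le|k_i|<2^{s_i},\ i=1,\dots,d\}$, and put
$$
f_j:=\sum_{\|\mathbf s\|_1=j}\ \sum_{\mathbf k\in\rho(\mathbf s)}\hat f(\mathbf k)e^{i(\mathbf k,\mathbf x)},\qquad |f|_{A_\beta}:=\Big(\sum_{\mathbf k}|\hat f(\mathbf k)|^\beta\Big)^{1/\beta}.
$$
For $a>0$, $b\in\mathbb R$ and $0<\beta\le1$, the class $\mathbf W^{a,b}_{A_\beta}$ consists of the functions with
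$$
|f_j|_{A_\beta}\le2^{-aj}\bar j^{\,(d-1)b},\qquad \bar j:=\max(j,1),\quad j\in\mathbb N_0.
$$
We write $A$ for $A_1$ and use throughout the abbreviations
$$
t:=(\log m)^{d-1},\qquad E_m:=m^{1/2-1/\beta-a}\,t^{\,b},\qquad \theta:=\frac{1/\beta-1}{1/\beta-1/2}=\frac{2-2\beta}{2-\beta}.
$$

Integrating the approximant of [18, Theorem 1.3] with $p=2$ gives the following bound.

**Theorem 1.1 ([18]).** *We have*
$$
\kappa_m^o(\mathbf W^{a,b}_{A_\beta})\ll E_m\,t^{\,a}(\log m)^{3(a+1/\beta-1/2)}. \tag{1.1}
$$

A cubature formula has the same error on a class and on its convex hull, so it cannot profit from $\beta<1$. We shall see that for all $a>0$ and $0<\beta\le1$
$$
m^{-1/2-a}t^{\,b}\ll\kappa_m(\mathbf W^{a,b}_{A_\beta})\ll m^{-1/2-a}t^{\,b}(\log m)^{1/2}. \tag{1.2}
$$
Thus recovery gives the better power of $m$, while cubature formulas avoid the factor $t^a$. *Can one method have both advantages, and what must its nodes look like?*

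We now state the main results, which are proved in Section 5.

**Theorem 1.2.** *Let $0<\beta<1$, $a>0$, $b\in\mathbb R$. Then*
$$
E_m\ll\kappa_m^o(\mathbf W^{a,b}_{A_\beta})\ll E_m\,t^{\,\theta\{a\}}(\log m)^{6/\beta}.
$$

For integer $a$ this gives the order of $\kappa_m^o$ up to a power of $\log m$ depending only on $\beta$. The method uses tight clusters of nodes, which imitate derivatives.

The next theorem explains both the clusters and the number $\theta$. Call a set of nodes *scattered* if pairs of nodes with small $\prod_i|x_i-y_i|$ are not much more frequent in it than among random points (see Definition 3.1). For an integer $0\le\ell<a$, let $\kappa^{sc}_{m,\ell}$ be the optimal error of methods that use the values $\partial^{\boldsymbol\alpha}f(\mathbf x)$, $\boldsymbol\alpha\in\{0,\dots,\ell\}^d$, on a scattered set of at most $m$ nodes. For $\ell=0$ these are just function values.

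**Theorem 1.3.** *Let $0<\beta<1$, $b\in\mathbb R$, $\ell\in\mathbb N_0$ and $0<a-\ell\le1/\beta-1/2$. Then*
$$
E_m\,t^{\,\theta(a-\ell)}(\log m)^{-2/\beta}\ll\kappa^{sc}_{m,\ell}(\mathbf W^{a,b}_{A_\beta})\ll E_m\,t^{\,\theta(a-\ell)}(\log m)^{6/\beta}.
$$
*If $a-\ell>1/\beta-1/2$, the lower bound holds with $1/\beta-1$ in place of $\theta(a-\ell)$.*

In the first range, each additional order of derivatives removes the factor $t^\theta$. If $\beta\le2/3$ and all orders $\ell<a$ are allowed, the exponent of $t$ is a discontinuous periodic function of $a$. Comparing the two theorems, we see that in high dimension scattered nodes are not optimal.

**Corollary 1.1.** *Let $0<\beta<1$, $a\ge1$ and $\{a\}<1/\beta-1/2$. Then*
$$
\kappa^{sc}_{m,0}(\mathbf W^{a,b}_{A_\beta})\gg(\log m)^{\gamma(d-1)-8/\beta}\,\kappa^o_m(\mathbf W^{a,b}_{A_\beta}),
$$
*where $\gamma:=\theta\big(\min(a,1/\beta-1/2)-\{a\}\big)>0$.*

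Three things remain open. We do not determine the part of the logarithmic exponent that is independent of $d$. We have no matching upper bound in the second range of Theorem 1.3. For non-integer $a$ we do not know whether the factor $t^{\theta\{a\}}$ is needed for completely arbitrary nodes.

## 2 Historical remarks

By the theorem of Smolyak and Bakhvalov [1], linear methods are optimal for integration on convex balanced classes. The classical theory therefore deals with cubature formulas. On classes of mixed smoothness, the formulas of Frolov [9] avoid the logarithmic factor, growing with the smoothness, that appears in recovery (see [8, Chapter 8] and [22]). Their nodes are very evenly spread. In statistics, nonlinear estimation of linear functionals on nonconvex sets was studied by Cai and Low [4].

The classes $\mathbf W^{a,b}_A$ were introduced in [21], and the classes with $\beta<1$ in [18]. Integration on convex classes of Wiener type was considered in [11] and [7], with emphasis on tractability.

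For $\beta<1$ the only upper bounds for integration known to us are those that follow from recovery. Recovery in $L_2$ cannot remove the factor $t^a$ from (1.1): for $b=0$ it is forced by the lower bounds for weighted Wiener spaces in [16]. In the other direction, the example behind [10, (5.15)] has a large integral. Together with the embedding [10, (5.8)] it gives $\kappa_m^o\gg E_mt^{1-1/\beta}$.

Our proofs use several known ideas.

- A curved change of variable spreads the spectrum of an exponential. This is classical in the theory of the Wiener algebra [14].
- The last step of Lemma 5.2 is a multilevel Monte Carlo construction in the sense of [13].
- The splitting of coefficients into blocks in Theorem 5.1 comes from compressed sensing [5].
- Lemma 5.1 is a variant of Temlyakov's fooling polynomials [22].
- Lemma 5.3 uses sampling by leverage scores, as in [19].
- Bounding a corank through the Hilbert–Schmidt norm of the off-diagonal part of a Gram matrix is the device of [2].

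## 3 Some definitions and notations

Let $Q_j:=\bigcup_{\|\mathbf s\|_1\le j}\rho(\mathbf s)$, so that $|Q_j|\asymp2^j\bar j^{\,d-1}$. Let $\mathcal T(Q)$ be the space of polynomials with spectrum in $Q$. Put $\bar k:=\max(1,|k|)$ and $P(\mathbf k):=\prod_i\bar k_i$. Then $P(\mathbf k)\asymp2^{\|\mathbf s\|_1}$ on $\rho(\mathbf s)$.

For a cubature formula $\Lambda$ write $\Lambda(\mathbf k):=\Lambda(e^{i(\mathbf k,\cdot)})$. For every $\beta\le1$ its error on $\mathbf W^{a,b}_{A_\beta}$ equals
$$
\sum_{j\ge0}2^{-aj}\bar j^{\,(d-1)b}\max_{\mathbf k\in Q_j\setminus Q_{j-1}}|\Lambda(\mathbf k)-\delta_{\mathbf k,\mathbf 0}|. \tag{3.1}
$$

We call the numbers $\partial^{\boldsymbol\alpha}f(\mathbf x)$, $\mathbf x\in\xi$, $\boldsymbol\alpha\in\{0,\dots,\ell\}^d$, the *$\ell$-data* of $f$ on $\xi$. They are well defined on $\mathbf W^{a,b}_{A_\beta}$ for $\ell<a$. Put
$$
e_\ell(\xi):=\sup\{|I(f)|: f\in\mathbf W^{a,b}_{A_\beta}\text{ has zero $\ell$-data on }\xi\}.
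$$
The optimal error of a method using these data lies between $e_\ell(\xi)$ and $2^{1/\beta}e_\ell(\xi)$. The lower bound follows from the symmetry of the class. For the upper bound, return the integral of any member of the class that fits the data.

For $x\in\mathbb T$ let $|x|$ be the distance from $x$ to $2\pi\mathbb Z$. The *hyperbolic distance* between $\mathbf x,\mathbf y\in\mathbb T^d$ is $\prod_i|x_i-y_i|$.

**Definition 3.1.** Let $B\ge1$. A set of at most $m$ points is *$B$-scattered* if one can delete at most $Bm/t$ points so that, for every $\delta>0$, at most $B\delta m^2t$ pairs of the remaining points are at hyperbolic distance at most $\delta$. It is *scattered* if this holds with $B=(\log m)^2$.

Rounding the coordinates to dyadic values gives the following covering property.

**(C)** For $\delta\ge m^{-3}$, the set $\{\mathbf z\in\mathbb T^d:\prod_i|z_i|\le\delta\}$ is covered by $O(t)$ boxes of volume $O(\delta)$ centered at the origin.

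All boxes in this paper have sides parallel to the axes. By (C), a set whose pairwise hyperbolic distances are at least $c/m$ is $O(1)$-scattered. Independent uniformly distributed points are scattered with probability tending to one (see Step 3 of Lemma 5.2). For $d\le3$ every set is scattered, but Theorem 5.2 below treats all $B$ and has content for every $d\ge2$.

## 4 Some known results

For a lattice $L\subset\mathbb R^d$ let $L^*:=\{\mathbf h:(\mathbf h,\mathbf z)\in2\pi\mathbb Z\text{ for all }\mathbf z\in L\}$.

**Theorem 4.1 ([9], [17]).** *There is a lattice $L$ such that $\prod_i|z_i|\ge c(d)>0$ for all nonzero points $\mathbf z$ of $L$ and of $L^*$.*

Put $L_N:=N^{-1/d}L$. For a box of volume $V$, let $X:=NV$ in the case of $L_N$ and $X:=V/N$ in the case of $L_N^*$. Then the box contains $O(1+X)$ lattice points. If it is centered at the origin, it contains $O(X)$ nonzero lattice points, and none when $X<c$.

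**Theorem 4.2 ([12], [3]).** *There is an absolute constant $C$ with the following property. Let $Q\subset\mathbb Z^d$ be finite, $v\le|Q|$, and $N\ge Cv\log^2(2v)\log(2|Q|)$. Then, with probability at least $1/2$, a set $Y$ of $N$ independent uniformly distributed points satisfies*
$$
\tfrac12\|g\|_2^2\le\frac1N\sum_{\mathbf y\in Y}|g(\mathbf y)|^2\le\tfrac32\|g\|_2^2 \tag{4.1}
$$
*for all $g\in\mathcal T(Q)$ with at most $v$ nonzero coefficients.*

We also use three classical inequalities.

- **Van der Corput's lemma** [20, Chapter VIII]. If $\phi$ is real and $|\phi''|\ge\lambda$ on an interval containing the support of a smooth function $w$, then $|\int we^{i\phi}|\le C\lambda^{-1/2}\|w'\|_1$.
- **The bounded differences inequality** [15]. Let $F$ be a complex function of independent random variables, and suppose that changing the $\nu$th variable changes $F$ by at most $c_\nu$. Then $\mathbb P(|F-\mathbb EF|>\lambda)\le4\exp(-\lambda^2/\sum c_\nu^2)$.
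- **Stechkin's inequality** [8, Lemma 7.4.1]. After the $v$ largest terms of a sequence $\mathbf c$ are removed, the rest has $\ell_1$ norm at most $v^{1-1/\beta}\|\mathbf c\|_\beta$.

## 5 New results

We begin with a fooling polynomial for arbitrary nodes.

**Lemma 5.1.** *Let $|\xi|\le m$, $\|\mathbf s\|_1=n$, $\min_i s_i\ge2$ and $2^{n-d}\ge2(\ell+1)^dm$. There is a polynomial $F$ with spectrum in $\{|k_i|\le2^{s_i-1}\}$ and zero $\ell$-data on $\xi$ such that $I(F)=1$ and $\|F\|_2^2\le8$.*

*Proof.* Let $\Pi:=\{\mathbf k:|k_i|\le2^{s_i-2}\}$. The polynomials in $\mathcal T(\Pi)$ with zero $\ell$-data form a subspace of dimension at least $|\Pi|/2$. Let $p$ be a standard complex Gaussian element of this subspace. Then $\mathbb E|p(\mathbf x)|^2\le|\Pi|$ for every $\mathbf x$, and hence
$$
\mathbb E\|p\|_4^4\le2|\Pi|^2\le8\,\mathbb E\|p\|_2^4.
$$
Choose $p\ne0$ with $\|p\|_4^4\le8\|p\|_2^4$ and put $F:=|p|^2/\|p\|_2^2$. Its data vanish by the Leibniz rule. ∎

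Take $2^n\asymp m$. Then $F\in\mathcal T(Q_n)$ and $|F|_{A_\beta}\ll m^{1/\beta-1/2}$, so $cE_mF\in\mathbf W^{a,b}_{A_\beta}$. Therefore
$$
e_\ell(\xi)\gg E_m\qquad\text{whenever }|\xi|\le m. \tag{5.1}
$$
This is the lower bound in Theorem 1.2. With $\beta=1$ and (3.1) it also gives the lower bound in (1.2). The upper bound in (1.2) is part of the next lemma.

**Lemma 5.2.** *Let $a'>0$, $b'\in\mathbb R$ and $C_1\ge1$. For large $m$ there are a cubature formula $\Lambda$ and a set $Y$ with the following properties.*

1. *The error of $\Lambda$ on $\mathbf W^{a',b'}_A$ is $O(m^{-a'-1/2}t^{b'}(\log m)^{1/2})$, and the sum of the moduli of its weights is $O((\log m)^d)$.*
2. *For some $v\asymp m(\log m)^{-3}$, the set $Y$ satisfies (4.1) for all $g\in\mathcal T(Q_{[C_1\log m]})$ with at most $2v$ nonzero coefficients.*
3. *The nodes of $\Lambda$ together with $Y$ form a scattered set of at most $m$ points.*

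*Proof.* Fix an integer $r>a'+1$ and $0<\varepsilon<\min(a',1)$. Let $N=2^n\asymp m$, with $N/m$ smaller than a suitable constant. Put
$$
M:=N^{1/(2d(2r+3))},\qquad \eta:=M^{-2r-2},\qquad K=K(\mathbf k):=P(\mathbf k)/N.
$$
By (3.1), the error bound will follow from
$$
|\Lambda(\mathbf k)-\delta_{\mathbf k,\mathbf 0}|\ll(n/N)^{1/2}\min(K^{r-1},K^\varepsilon),\qquad\mathbf k\in\mathbb Z^d. \tag{5.2}
$$

**Step 1. A curved lattice.** Take a smooth $w\ge0$ supported in $(1,9)$ with $\sum_jw(y+2\pi j)=1/(2\pi)$. Take a smooth real $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Let $\tau_{i,\nu}$ be independent and uniform on $[-1,1]$, and define
$$
S_i(y):=y^2+\eta\sum_{M/2\le\nu\le10M}\tau_{i,\nu}\,\chi(My-\nu).
$$
The derivatives of the perturbation up to order $2r+1$ are $O(1/M)$. In particular, $1\le S_i'\le19$ and $1\le S_i''\le3$ on $[1,9]$.

Let $\mathbf z^0$ be independent of the $\tau_{i,\nu}$ and uniform on $\mathbb R^d/L_N$. The nodes of the formula $\Lambda_0$ are the points $\mathbf y\in(1,9)^d$ with $(S_i(y_i))_{i=1}^d\in\mathbf z^0+L_N$, taken modulo $2\pi$. Their weights are $\det L_N\prod_iw(y_i)/S_i'(y_i)$. There are $O(N)$ nodes, and the weights are nonnegative with sum $O(1)$. The Poisson formula gives
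$$
\Lambda_0(\mathbf k)-\delta_{\mathbf k,\mathbf 0}=\sum_{\mathbf h\in L_N^*\setminus\{\mathbf 0\}}e^{i(\mathbf h,\mathbf z^0)}\prod_{j=1}^dU_j(k_j,h_j),\qquad U_j(k,h):=\int w(y)e^{i(ky-hS_j(y))}dy.
$$

Put $\omega(k,h):=\bar k^{-1/2}\min(1,\bar k/|h|)^r$. If $|k|/40\le|h|\le2\bar k$, van der Corput's lemma and the trivial bound give $|U_j|\ll\omega$. Otherwise the derivative of the phase has modulus at least $\max(\bar k,|h|)/2$, and $r$ integrations by parts give
$$
|U_j(k,h)|\ll\max(\bar k,|h|)^{-r}\le\bar k^{-1}\omega(k,h). \tag{5.3}
$$
For $\mathbf u\in\mathbb N_0^d$ and any fixed $p\ge1$, the box $\{|h_i|\le2^{u_i}\bar k_i\}$ contains $O((2^{\|\mathbf u\|_1}K)^p)$ nonzero points of $L_N^*$. Summing over $\mathbf u$ with $p=1$ and with $p=r-1/2$, we get
$$
\Sigma:=\sum_{\mathbf h\in L_N^*\setminus\{\mathbf 0\}}\prod_i\omega(k_i,h_i)\ll N^{-1/2}\min(K^{1/2},K^{r-1}). \tag{5.4}
$$
Thus $\Lambda_0$ satisfies (5.2) for $K\le1$.

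**Step 2. The range $1\le K\le M$.** Some coordinate of $\mathbf k$, say the first, satisfies $|k_1|\ge N^{1/d}$. We condition on everything except the variables $\tau_{1,\nu}$.

For every $y\in(1,9)$ one of the numbers $\chi(My-\nu)$ equals one. Hence $|\mathbb EU_1(k_1,h)|\ll(\eta|h|)^{-1}$. Since $\eta|k_1|^{1/2}\ge M$, this and (5.3) give $|\mathbb EU_1(k_1,h)|\ll M^{-1}\omega(k_1,h)$ for all $h$. So
$$
|\mathbb E\Lambda_0(\mathbf k)|\ll\Sigma/M\ll N^{-1/2}.
$$

Changing $\tau_{1,\nu}$ changes $U_1$ by the difference of two integrals of the same form with the amplitude $w(y)\chi((My-\nu)/2)$. On the support of this amplitude $S_1'=2\nu/M+O(1/M)$. For a large constant $C$ let
$$
H_\nu:=\{h:|k_1-2h\nu/M|\le C|k_1|/M\}.
$$
These intervals have length $O(|k_1|/M)$ and bounded overlap, and $|h|\asymp|k_1|$ on them.

For $h\in H_\nu$ the two integrals are $O(\omega(k_1,h))$ by van der Corput's lemma. For $h\notin H_\nu$ the derivative of the phase has modulus at least $Z/M$, where $Z:=\max(|k_1|,|h|)\ge M^4$. Then $2r$ integrations by parts bound the integrals by
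$$
C(M^2/Z)^{2r}\le CZ^{-r}\le C|k_1|^{-1}\omega(k_1,h).
$$

Let $\Sigma_\nu$ be the part of $\Sigma$ with $h_1\in H_\nu$. Counting lattice points in boxes as before, we find
$$
\Sigma_\nu\ll P(\mathbf k)^{-1/2}(1+K/M)\ll P(\mathbf k)^{-1/2},\qquad \sum_\nu\Sigma_\nu\ll\Sigma\ll KP(\mathbf k)^{-1/2}.
$$
The variable $\tau_{1,\nu}$ changes $\Lambda_0(\mathbf k)$ by at most $c_\nu\ll\Sigma_\nu+\Sigma/|k_1|$. Hence $\sum c_\nu^2\ll1/N$. There are at most $N^2$ frequencies with $K\le M$. By the bounded differences inequality, with probability tending to one, $|\Lambda_0(\mathbf k)|\ll(n/N)^{1/2}$ for all $\mathbf k$ with $1\le K\le M$.

**Step 3. Close pairs.** Fix the functions $S_i$. For given $l\in\mathbb R$ and $\delta>0$, the set of $z$ with $z,z+l\in S_i([1,9])$ and
$$
\operatorname{dist}\big(S_i^{-1}(z+l)-S_i^{-1}(z),\,2\pi\mathbb Z\big)\le\delta
$$
has measure $O(\mathbf 1_{|l|\le C\delta}+\delta)$. Indeed, let $\delta<1$. If the difference is within $\delta$ of zero, then $|l|\ll\delta$. If it is within $\delta$ of $\pm2\pi$, then $|l|\asymp1$, and the derivative of the difference in $z$ has constant sign and modulus $\asymp1$.

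Now average over $\mathbf z^0$. The expected number of pairs of nodes with $|x_i-y_i|\le\delta_i$ for all $i$ is at most
$$
CN\sum_{\mathbf l\in L_N\setminus\{\mathbf 0\},\ \|\mathbf l\|_\infty\le C}\ \prod_i(\mathbf 1_{|l_i|\le C\delta_i}+\delta_i)\ll N^2\prod_i\delta_i .
$$
Here we expanded the product and counted nonzero lattice points in centered boxes. The same bound holds after we add a set $Y$ of $N$ independent uniform points.

By (C), the expected number of pairs at hyperbolic distance at most $\delta$ is $O(\delta m^2t)$ for $\delta\ge m^{-3}$. Apply Markov's inequality to the $O(\log m)$ relevant values $\delta=2^jm^{-3}$. With probability tending to one, the number of such pairs is at most $\delta m^2t(\log m)^2$ for all $\delta\ge m^{-3}$. It is then zero for smaller $\delta$. Fix a realization for which this bound, the conclusion of Step 2 and property 2 all hold. This is possible by Theorem 4.2.

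**Step 4. The range $K>M$.** Let $\zeta$ have a smooth density supported in $[1,2]$. Put
$$
V_s(k):=1-(1-e^{ik\zeta2^{-s}})^r,\qquad V_{-1}:=0,\qquad X_s:=V_s-V_{s-1}.
$$
Each $X_s$ is the Fourier transform of a measure with $O(1)$ atoms and total variation $O(1)$. For every fixed $p>0$,
$$
|X_s(k)|\ll\min(1,\bar k2^{-s})^r,\qquad|\mathbb EX_s(k)|\ll\min(1,2^s/\bar k)^p,\qquad\sum_{s\ge0}\mathbb EX_s(k)=1. \tag{5.5}
$$
Let $n_1:=n+[\frac12\log M]$ and $n_2:=\lceil(2+1/\varepsilon)n\rceil$. With an independent $\zeta$ in each coordinate, set
$$
X(\mathbf k):=\sum_{n_1\le\|\mathbf s\|_1\le n_2}\ \prod_iX_{s_i}(k_i).
$$
Choose independently a node $\mathbf x$ of $\Lambda_0$ with probability proportional to its weight. Define $\Lambda(\mathbf k)$ as $\Lambda_0(\mathbf k)$ minus the average of $\lceil Nn^{-2d}\rceil$ independent copies of $\Lambda_0(\mathbf 0)e^{i(\mathbf k,\mathbf x)}X(\mathbf k)$.

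This is a cubature formula whose weights have total modulus $O(n^d)$. It has $O(Nn^{-d})$ new nodes, which may be deleted in Definition 3.1. So property 3 holds.

For $K>N^{1/\varepsilon}$, (5.2) follows from the bound on the weights. Let $K\le N^{1/\varepsilon}$. We have $\mathbb E\Lambda(\mathbf k)=\Lambda_0(\mathbf k)(1-\mathbb EX(\mathbf k))$. By (5.5), $\mathbb EX$ is bounded, and $X(\mathbf 0)=0$. For $K>M$ and large $p$, (5.5) also gives
$$
|1-\mathbb EX(\mathbf k)|\ll n^d(M^{-p/2}+N^{-r})\ll N^{-1}.
$$
Thus $\mathbb E\Lambda$ satisfies (5.2). By the bounded differences inequality, some realization satisfies, for all these $\mathbf k$,
$$
|\Lambda(\mathbf k)-\mathbb E\Lambda(\mathbf k)|\ll n^{2d+1/2}N^{-1/2}\min(1,KM^{-1/2})^r\ll N^{-1/2}\min(K^r,K^\varepsilon).
$$
This proves (5.2). ∎

We now prove the upper bounds. The samples on $Y$ bound the $\ell_2$ norm of the coefficients. Together with the $\ell_\beta$ condition this bounds their $\ell_1$ norm, which is what $\Lambda$ needs.

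**Theorem 5.1.** *Let $0<\beta<1$, and let $0\le\ell<a$ be an integer. Then both $\kappa^{sc}_{m,\ell}(\mathbf W^{a,b}_{A_\beta})$ and $\kappa^o_m(\mathbf W^{a,b}_{A_\beta})$ are at most*
$$
CE_m\,t^{\,\theta(a-\ell)}(\log m)^{3(1/\beta-1)+3\theta(a-\ell)+1/2}. \tag{5.6}
$$
*If $a$ is an integer, the bound for $\kappa_m^o$ also holds with $\ell=a$ and an extra factor $(\log m)^{\theta/\beta}$.*

Already for $\ell=0$, (5.6) improves on (1.1) for all values of the parameters.

*Proof.* Put $a_\ell:=a-\ell$, $a':=a-\theta a_\ell>0$ and $b':=(1-\theta)b$. Choose $J\asymp\log m$ so that
$$
(\log m)^d\sum_{j>J}|f_j|_A\le m^{-a-1/\beta}
$$
on the class. For $\kappa^{sc}_{m,\ell}$ let $g:=\prod_i(1+\partial_i)^\ell f$. For $\kappa_m^o$ replace $\partial_i$ by the difference quotient with step $2^{-J}$. One value of $g$ is then a combination of $(\ell+1)^d$ values of $f$, which changes $m$ only by a constant factor.

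In both cases the multiplier taking $f$ to $g$ has modulus $O(P(\mathbf k)^\ell)$ everywhere and $\gg P(\mathbf k)^\ell$ on $Q_J$. Hence
$$
|g_j|_{A_\beta}\ll2^{-a_\ell j}\bar j^{\,(d-1)b}\quad(j\ge0),\qquad|f_j|_A\ll2^{-\ell j}|g_j|_A\quad(j\le J). \tag{5.7}
$$
For $C_1$ large, the polynomial $\tilde g:=\sum_{j\le C_1\log m}g_j$ satisfies $|g-\tilde g|_A\le m^{-a-1/\beta}$. When $a_\ell=0$ we use here that the multiplier of the difference operator is $O(2^{Jd\ell})$.

Take $\Lambda$, $Y$ and $v$ from Lemma 5.2. It suffices to bound $I(f)$ when $\Lambda(f)=0$ and $g=0$ on $Y$.

Let $\sigma_v$ be the $\ell_1$ norm of the coefficients of $\tilde g$ without the $v$ largest. Choose $j_0$ with $|Q_{j_0}|\le v/2$ and $2^{j_0}\asymp v/t$. Stechkin's inequality, applied outside $Q_{j_0}$, gives
$$
v^{-1/2}\sigma_v\ll E:=v^{1/2-1/\beta-a_\ell}\,t^{\,a_\ell+b}.
$$
If $a_\ell=0$, summation over the $O(\log m)$ layers adds a factor $(\log m)^{1/\beta}$, which we include in $E$.

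Order the coefficients of $\tilde g$ by decreasing modulus and split $\tilde g$ into blocks $g^0,g^1,\dots$ of $v$ terms each. Since $\|g^{i+1}\|_2\le v^{-1/2}|g^i|_A$, we have $\sum_{i\ge2}\|g^i\|_2\ll E$. On $Y$,
$$
g^0+g^1=-\sum_{i\ge2}g^i-(g-\tilde g).
$$
So (4.1) yields $\|g^0+g^1\|_2\ll E$, and therefore $\|g\|_2\ll E$.

Since $\theta/2+(1-\theta)/\beta=1$, Hölder's inequality gives $|g_j|_A\le\|g\|_2^\theta|g_j|_{A_\beta}^{1-\theta}$. By (5.7),
$$
|f_j|_A\ll E^\theta\,2^{-a'j}\bar j^{\,(d-1)b'},\qquad j\le J.
$$
Property 1 of Lemma 5.2 now gives
$$
|I(f)|=|I(f)-\Lambda(f)|\ll E^\theta m^{-a'-1/2}t^{b'}(\log m)^{1/2}+m^{-a-1/\beta}.
$$
Substituting $v\asymp m(\log m)^{-3}$, we obtain (5.6). ∎

We turn to the lower bound for scattered nodes. The next lemma converts an inequality between quadratic forms into a solution of a linear system with small $\ell_\beta$ quasi-norms. We identify a Hermitian matrix $A$ with the form $A(\lambda)=\lambda^*A\lambda$, and take inverses on the range.

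**Lemma 5.3.** *Let $\phi_{\mathbf k}\in\mathbb C^D$. For $u=1,\dots,H$ let $A_u=\sum_{\mathbf k}p_u(\mathbf k)\phi_{\mathbf k}\phi_{\mathbf k}^*$, where the $p_u\ge0$ have finite support. Put $G:=\sum_uA_u$ and $\tau_u:=\operatorname{tr}(G^{-1}A_u)$. If $yy^*\le G$, then $y=\sum_u\sum_{\mathbf k}c_u(\mathbf k)\phi_{\mathbf k}$, where $\operatorname{supp}c_u\subset\operatorname{supp}p_u$ and*
$$
\|c_u\|_\beta\le C(\beta)\,H^{1/\beta}\,\|p_u\|_1^{1/2}\,\tau_u^{1/\beta-1}.
$$

*Proof.* For $\iota=(u,\mathbf k)$ put $p_\iota:=p_u(\mathbf k)$ and $\psi_\iota:=p_\iota^{1/2}G^{-1/2}\phi_{\mathbf k}$, and discard the zero vectors. Then $\sum\psi_\iota\psi_\iota^*$ is the identity on the range of $G$, and $\sum_{\mathbf k}\|\psi_{u,\mathbf k}\|^2=\tau_u$. The vector $y$ lies in this range, and $\|G^{-1/2}y\|\le1$.

Let $z$ be in the range, with $\|z\|\le1$. Write $z=\sum z_\iota\psi_\iota$ with $z_\iota:=\psi_\iota^*z$, so that $\sum|z_\iota|^2\le1$. Keep each term independently with probability $\pi_\iota:=\min(1,16\|\psi_\iota\|^2)$, and divide it by $\pi_\iota$. The resulting vector $\tilde z$ satisfies $\mathbb E\|z-\tilde z\|^2\le1/16$. By Hölder's inequality, its coefficients $\tilde c_u(\mathbf k)$ with respect to the vectors $G^{-1/2}\phi_{\mathbf k}$ satisfy
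$$
\mathbb E\|\tilde c_u\|_\beta^\beta=\sum_{\mathbf k}\pi_\iota^{1-\beta}\big(p_\iota^{1/2}|z_\iota|\big)^\beta\le(16\tau_u)^{1-\beta}\|p_u\|_1^{\beta/2}.
$$
With positive probability, $\|z-\tilde z\|\le1/2$ and each $\|\tilde c_u\|_\beta^\beta$ is at most $2H$ times this bound. Start with $z=G^{-1/2}y$, apply the procedure to the successive residuals, and add up the coefficients. ∎

**Theorem 5.2.** *Let $0<\beta<1$, $0\le\ell<a$ and $\sigma:=\min\big(1,(a-\ell)/(1/\beta-1/2)\big)$. For every $B$-scattered set $\xi$ of at most $m$ points,*
$$
e_\ell(\xi)\gg E_m\,(t/B)^{\sigma(1/\beta-1)}(\log\log m)^{-2/\beta}.
$$

The idea is to produce the integral with about $m(t/B)^{-\sigma}$ high frequencies, instead of the $m$ frequencies of Lemma 5.1. The resulting errors at the nodes are cancelled by lower layers, where the class allows larger coefficients.

*Proof.* Put $T:=t/B$. By (5.1) we may assume $T\ge4$, so $d\ge2$. Let $U:=[\log T]\ll\log\log m$, and choose $2^n\asymp m$ as in Lemma 5.1.

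**Step 1. Quadratic forms.** Let $\phi_{\mathbf k}:=(\mathbf k^{\boldsymbol\alpha}e^{i(\mathbf k,\mathbf x)})_{\mathbf x,\boldsymbol\alpha}\in\mathbb C^D$, where $D=(\ell+1)^d|\xi|$. A polynomial $f$ has zero $\ell$-data exactly when $\sum\hat f(\mathbf k)\phi_{\mathbf k}=0$. For $\lambda\in\mathbb C^D$ write $\lambda_{\boldsymbol\alpha}:=(\lambda_{\mathbf x,\boldsymbol\alpha})_{\mathbf x\in\xi}$.

Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Define
$$
q_{\mathbf s}:=2^{-\|\mathbf s\|_1}\sum_{\mathbf k\ne\mathbf 0}\ \prod_i\varphi(k_i2^{-s_i})\,\phi_{\mathbf k}\phi_{\mathbf k}^*.
$$
The weights in this sum have total mass $O(1)$ and are supported in $Q_{\|\mathbf s\|_1}\setminus\{\mathbf 0\}$. Lemma 5.1 and the Cauchy inequality give
$$
\phi_{\mathbf 0}\phi_{\mathbf 0}^*\le2^{n+3}q_{\mathbf s}\qquad\text{if }\|\mathbf s\|_1=n,\ \min_i s_i\ge2. \tag{5.8}
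$$

Delete from $\xi$ the points allowed by Definition 3.1. Then delete one point of each pair at hyperbolic distance at most $\delta_0:=1/(mt^2)$. At most $2m/T$ points are deleted in all. Call the others *regular*. Let $V^*$ be the space of $\lambda$ that are supported on the regular points and orthogonal to $\phi_{\mathbf 0}$. Its codimension is $O(m/T)$.

On $V^*$ we may restore the term $\mathbf k=\mathbf 0$ in $q_{\mathbf s}$. In the variables $2^{(\mathbf s,\boldsymbol\alpha)}\lambda_{\mathbf x,\boldsymbol\alpha}$ the matrix of $q_{\mathbf s}$ then has the entries
$$
\prod_i\Psi_{s_i,\alpha_i+\alpha_i'}(x_i-x_i'),\qquad\Psi_{s,\nu}(x):=2^{-s}\sum_k\varphi(k2^{-s})(k2^{-s})^\nu e^{ikx}.
$$
We need two facts about this matrix.

(a) The block corresponding to $\mathbf x,\mathbf x'$ has norm $O\big(\prod_i(1+2^{s_i}|x_i-x_i'|)^{-2}\big)$. This follows from the Poisson formula.

(b) There is a constant $s_0$ such that the diagonal blocks have eigenvalues $\asymp1$ when $\min_i s_i\ge s_0$. Indeed, the matrix $(\Psi_{s,\alpha+\alpha'}(0))_{\alpha,\alpha'\le\ell}$ converges to the positive definite moment matrix of $\varphi$.

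For $0\le u\le U$ let $\mathcal S_u$ be the set of $\mathbf s$ with
$$
\|\mathbf s\|_1=n-u,\qquad \max_i s_i\le\Big(\frac1d+\frac1{2d^2(\ell+1)}\Big)n.
$$
Then $|\mathcal S_u|\asymp t$, and all coordinates of these $\mathbf s$ are $\asymp n$. Let $\bar q_u$ be the average of $q_{\mathbf s}$ over $\mathcal S_u$.

Write $\lambda=\lambda'+\lambda''$, where $\lambda'$ consists of the components with $\boldsymbol\alpha=(\alpha,\dots,\alpha)$. If $\lambda\in V^*$, both parts lie in $V^*$.

**Step 2. Derivatives of equal orders.** For $\boldsymbol\alpha=(\alpha,\dots,\alpha)$ the scaling factor $2^{(\mathbf s,\boldsymbol\alpha)}$ is the same for all $\mathbf s\in\mathcal S_u$. So, by (b), the block diagonal part of $\bar q_u(\lambda')$ is comparable to
$$
N_u(\lambda):=\sum_{\alpha=0}^\ell2^{2(n-u)\alpha}\|\lambda_{(\alpha,\dots,\alpha)}\|^2.
$$

Take two distinct regular points, and put $y_i:=2^{s_i}|x_i-x_i'|$. The product $Z:=\prod_i y_i$ does not depend on $\mathbf s\in\mathcal S_u$. For $0<p<2$ the sum of $y_i^p(1+y_i)^{-2}$ over $s_i\in\mathbb Z$ is bounded, and therefore
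$$
\sum_{\mathbf s\in\mathcal S_u}\prod_i(1+y_i)^{-2}\ll Z^{-p}.
$$
Use this with $p=1/4$ and $p=1$, and sum over dyadic values of $Z$ by means of Definition 3.1. The squared Hilbert–Schmidt norm of the off-diagonal part, in the scaled variables, is then at most
$$
Ct^{-2}\sum_{\mathbf x\ne\mathbf x'}\min(Z^{-1/2},Z^{-2})\ll t^{-2}\,Bm^2t\,2^{u-n}\ll m2^{u-U}.
$$
So this part has $O(m2^{u-U})$ eigenvalues of modulus above any fixed positive constant. Hence there is a subspace $V_u\subset V^*$, of codimension $O(m2^{u-U})$ in $\mathbb C^D$, on which
$$
\bar q_u(\lambda')\asymp N_u(\lambda). \tag{5.9}
$$

**Step 3. The other derivatives.** Let $\mathbf s^i$ have $i$th coordinate $n+[3\log t]$ and all other coordinates $s_0$. Put $R:=\sum_iq_{\mathbf s^i}$. The $i$th coordinates of the regular points are $c\delta_0$-separated. By (a) and the Schur test, the off-diagonal part of $q_{\mathbf s^i}$ has norm $O(t^{-2})$. So (b) gives
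$$
R(\lambda)\gg\sum_{\boldsymbol\alpha}2^{2n\|\boldsymbol\alpha\|_\infty}\|\lambda_{\boldsymbol\alpha}\|^2,\qquad\lambda\in V^*.
$$

Now let $\mathbf s\in\mathcal S_u$. A box of volume $\delta_0$ contains at most one regular point, so the Schur test bounds the scaled matrix of $q_{\mathbf s}$ by $O(t^3)$. If the coordinates of $\boldsymbol\alpha$ are not all equal, then $\|\boldsymbol\alpha\|_1\le d\|\boldsymbol\alpha\|_\infty-1$, and so $(\mathbf s,\boldsymbol\alpha)\le n(\|\boldsymbol\alpha\|_\infty-1/(2d))$. Therefore, with $\varepsilon:=1/(3d)$,
$$
\bar q_u(\lambda'')\le m^{-2\varepsilon}R(\lambda),\qquad\lambda\in V^*. \tag{5.10}
$$

**Step 4. Traces.** Put
$$
W_u:=2^{(2\ell+\sigma)u},\qquad G_0:=\sum_{u=1}^UW_u\bar q_u+m^{-\varepsilon}R.
$$
The form $G_0$ is positive definite on $V^*$. For $u\le u'$ we have $W_uN_u\le2^{-\sigma(u'-u)}W_{u'}N_{u'}$. The numbers $W_u$ and $2^U$ are bounded by a power of $\log m$. Hence (5.9), (5.10) and the triangle inequality give
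$$
W_u\bar q_u\le C2^{-\sigma(u'-u)}G_0\quad\text{on }V_u\cap V_{u'},\qquad\max(u,1)\le u'\le U. \tag{5.11}
$$

Consider the eigenvalues of $W_u\bar q_u$ relative to $G_0$ on $V:=V_u\cap V_{\max(u,1)}$. By (5.11) they are bounded. By the minimax principle, at most $O(m2^{u'-U})$ of them exceed $C2^{-\sigma(u'-u)}$. Since $\sigma\le1$ and $D\ll m$, summing over $u'$ gives
$$
\operatorname{codim}V+\operatorname{tr}\big((G_0|_V)^{-1}W_u\bar q_u|_V\big)\ll Um\,2^{-\sigma(U-u)}. \tag{5.12}
$$
The trace is linear in the form. So for $u=0$ there is $\mathbf s^*\in\mathcal S_0$ such that (5.12) holds with $q_{\mathbf s^*}$ in place of $\bar q_0$.

We apply Lemma 5.3 to the $U+2$ forms
$$
A_0:=q_{\mathbf s^*},\qquad A_u:=W_u\bar q_u\quad(1\le u\le U),\qquad A_{U+1}:=m^{-\varepsilon}R.
$$
Their sum is $G=G_0+A_0$. To estimate $\tau_u$ for $u\le U$, complete a $G$-orthonormal basis of $V$ to one of $\mathbb C^D/\ker G$. Each added vector contributes at most one to the trace, because $A_u\le G$. Since also $G\ge G_0$, the trace $\tau_u$ is at most the left side of (5.12). Trivially $\tau_{U+1}\le D$.

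**Step 5. The fooling function.** By (5.8) the lemma applies to $y=2^{-(n+3)/2}\phi_{\mathbf 0}$. We obtain a polynomial
$$
f=2^{-(n+3)/2}-\sum_{u=0}^{U+1}f^u
$$
with zero $\ell$-data on all of $\xi$, where $I(f^u)=0$ for every $u$.

Let $\Delta:=U^{2/\beta}(mT^{-\sigma})^{1/\beta-1}$. For $u\le U$ we have $f^u\in\mathcal T(Q_{n-u})$ and
$$
|f^u|_{A_\beta}\ll\Delta\,2^{(\ell+\sigma/2+\sigma(1/\beta-1))u}\le\Delta\,2^{au},
$$
by the choice of $\sigma$. The polynomial $f^{U+1}$ lies in $\mathcal T(Q_{n+O(\log n)})$, and
$$
|f^{U+1}|_{A_\beta}\ll U^{1/\beta}m^{1/\beta-1-\varepsilon/2}\ll\Delta\, m^{-\varepsilon/4}.
$$
Consequently $|f_j|_{A_\beta}\ll\Delta\,2^{a\min(U,\,n-j)}$ for all $j$, and $f_j=0$ for $j>n+O(\log n)$. Thus $c\Delta^{-1}m^{-a}t^bf\in\mathbf W^{a,b}_{A_\beta}$, and
$$
e_\ell(\xi)\gg\Delta^{-1}m^{-a-1/2}t^b=E_m\,T^{\sigma(1/\beta-1)}U^{-2/\beta}.\qquad∎
$$

*Proof of Theorems 1.2 and 1.3.* The lower bound in Theorem 1.2 is (5.1). The upper bound is Theorem 5.1 with $\ell=[a]$, where the exponent of $\log m$ is at most $4/\beta+1/2\le6/\beta$.

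If $a-\ell\le1/\beta-1/2$, then $\theta(a-\ell)\le1/\beta-1$, and (5.6) gives the upper bound in Theorem 1.3. Both lower bounds in that theorem follow from Theorem 5.2 with $B=(\log m)^2$, since $\sigma(1/\beta-1)=\min(\theta(a-\ell),1/\beta-1)$. ∎
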